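# On the Capacity of In-order Streaming over Two-user and Degraded Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source that multicasts a stored stream over unequal channels would like each user to advance through the stream, in order, at its own speed. We study the region of throughputs that a single code can sustain at all large times, assuming unlimited buffers and shared randomness. Without feedback, we give a single-letter characterization for every two-user discrete memoryless broadcast channel, and for every degraded one with any number of users. For the scalar Gaussian channel the region is explicit. At high signal-to-noise ratio all users can simultaneously get a fraction $1/e$ of their capacities, and no larger fraction can be guaranteed for all sets of users. We also find the region for three users with independent erasure channels, periodic feedback and cost-free coefficient headers. This region can be non-convex, and over large fields it is approached together with the best possible smoothness of delivery. The converses hold for arbitrary codes and work by averaging over deadlines at many time scales.

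## I. Introduction

### A. Motivation

A user who plays a video, or replays a log of edits, can use a piece of data only after everything before it has been decoded. When several users with unequal channels want the same stream, the simplest policy is to proceed at the pace of the weakest. It would be better to let each user advance at its own speed. But then the users drift apart. What the slow user needs is old for the fast user, and what the fast user needs cannot be played by the slow user until much later.

If progress were checked at just one time, this would be the classical problem of broadcasting nested messages. Streaming requires one code that is good at every time. We ask which speeds are then possible, and what in-order delivery costs compared with a single deadline.

### B. Previous Work

Joshi, Kochman and Wornell [1], [2] study the throughput and smoothness of in-order multicast over erasure channels. They analyze a family of two-user codes with immediate feedback through a Markov chain. When the weaker user falls behind without bound, the chain is transient, and [1] leaves that user's throughput undetermined. In this regime the rate of innovative receptions can exceed the rate of in-order delivery. The cases of more users and of block-wise multicast feedback are also left open in [1]. Particular codes for heterogeneous users are analyzed in [3].

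The closest information-theoretic work is by Li [4]. He formulates the multi-speed decoding requirement and treats erasure channels without feedback, using layers that move through the stream at different speeds. To our knowledge, the capacity region has not been determined for general channels or with feedback.

For a single deadline, Körner and Marton [5] found the two-user region with nested messages. Degraded channels were solved by Gallager [6] and Bergmans [7], and the erasure case is priority encoding transmission [8]. Static broadcasting [9] allows different decoding times for one common message. Langberg and Effros [10] give an inner bound for finitely many messages and deadlines. Single-deadline erasure broadcast with feedback is studied in [11], [12] for private messages and in [13] for nested messages.

### C. Our Contributions

We determine the in-order capacity region of a stored stream in the following cases.

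1. **Two users, any discrete memoryless channel, no feedback** (Theorem 1). The answer is the Körner–Marton region with one added restriction. The auxiliary variable must reveal the input with probability equal to the ratio of the two speeds.
2. **Any number of users, degraded channels, no feedback** (Theorems 2 and 3). The discrete region is single-letter, and the scalar Gaussian region is given by an explicit recursion. The largest fraction of capacity that can be guaranteed to every set of high-SNR Gaussian users is $1/e$ (Theorem 4).
3. **Three users, independent erasures, feedback every $d<\infty$ slots** (Theorem 5). This is the model of [1], where coefficient headers are not charged. Over large fields the best smoothness exponents can be approached at the same time (Proposition 1).

The two-user converse uses the Csiszár–Körner sum identity [14]. The use of receiver side information follows the ideas of [15], and the layered code extends that of [4]. The feedback code uses the overhearing labels of [11], [12] and the coefficient selection of [16].

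### D. Organization

Section II gives the model and two basic lemmas. Section III treats two users, Section IV degraded channels, and Section V erasure channels with feedback. Section VI concludes. The Appendix contains the longer proofs.

## II. Preliminaries

### A. Source and Channel Model

The source holds an infinite stream $s_1,s_2,\ldots$ of independent uniform bits, all available from the start. In slot $t$ it sends $X_t$ over a memoryless broadcast channel, and user $k\in\{1,\dots,K\}$ observes $Y_{k,t}$. Alphabets are finite, except in the Gaussian case, where we require $\sum_{t\le n}\mathbb E X_t^2\le nP$ for every $n$.

All terminals share a random seed $\omega$ that is independent of the stream. Users have unlimited buffers. Logarithms are to base 2, and a superscript $x$ on a sequence denotes its first $\lfloor x\rfloor$ terms.

### B. Feedback Model

In Sections III and IV there is no feedback, so $X_t$ is a function of the stream and $\omega$. In Section V the source also learns all past erasures after every $d$ slots.

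### C. Throughput Metric

**Definition 1 (In-order Capacity Region).** A vector $\boldsymbol\tau=(\tau_1,\dots,\tau_K)$ is *achievable* if there is one code under which each user $k$ can decode $s^{\tau_kn}$ from $(Y_k^n,\omega)$, with error probability tending to zero as $n\to\infty$. The *in-order capacity region* $\mathcal T$ is the closure of the set of achievable vectors.

We consider vectors with $\tau_1\ge\dots\ge\tau_K>0$, and write $\sigma_k=1/\tau_k$.

Lowering a throughput preserves achievability. The conditions in our capacity theorems are closed among positive vectors, and become strict when $\boldsymbol\tau$ is scaled down. In the proofs we may therefore assume that the throughputs are distinct. In converses we may assume that $\boldsymbol\tau$ is achievable, and in achievability proofs that the conditions are strict.

### D. Two Basic Lemmas

*Segment* $i$ of the stream consists of the $\ell_i=2i-1$ bits with indices in $((i-1)^2,i^2]$.

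**Lemma 1 (Decoding by Segments).** Consider a code without feedback, and let $\delta>0$. Suppose that for all large $i$, each user $k$, if given segments $1,\dots,i-1$, can decode segment $i$ by time $(1+o(1))\sigma_ki^2$ with error probability at most $2^{-\delta i}$. Then $\boldsymbol\tau\in\mathcal T$.

*Proof.* Insert an infinite set of extra slots of density zero. Use them to repeat every bit infinitely often for every user, with two inputs that this user can distinguish. Any fixed number $i_0$ of initial segments can then be decoded with vanishing error. Decoding the later segments successively adds at most $\sum_{i>i_0}2^{-\delta i}$ to the error probability. Letting $i_0$ grow slowly with time shows that $(1-\epsilon)\boldsymbol\tau$ is achievable for every $\epsilon>0$. ∎

The second lemma applies Fano's inequality at many time scales. Let $\xi$ be uniform on $[0,L]$ and $\zeta$ uniform on $(0,1)$, independent of each other and of everything else. Put $T=\lceil\zeta e^\xi\rceil$. For a set $S$ of users, let $Y_{S,t}$ denote their joint output, and define
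$$X=X_T,\qquad Y_S=Y_{S,T},\qquad \Pi_S=(T,\omega,Y_S^{T-1}).$$

**Lemma 2 (Averaging over Deadlines).** Suppose a code, with or without feedback, achieves $\boldsymbol\tau$. Let $k=\min S$, and for each $j<k$ let $S_j\supseteq S$ contain a user of index at most $j$. Then, as $L\to\infty$,
$$\sigma_kI(X;Y_S|\Pi_S)\ \ge\ 1+\sum_{j<k}(\sigma_{j+1}-\sigma_j)\,I(X;Y_S|\Pi_{S_j})-o(1). \tag{1}$$

*Proof.* We condition on $\omega$ throughout. Write $g_{S'}(t)=I(X_t;Y_{S,t}|Y_{S'}^{t-1})$. Fano's inequality and memorylessness give
$$x-o(x)\le I(s^x;Y_S^{\sigma_kx})=\sum_{t\le\sigma_kx}\Big[g_S(t)-I(X_t;Y_{S,t}|Y_S^{t-1},s^x)\Big].$$
For $t\le\sigma_1x$ we bound the subtracted term below by zero. For $\sigma_jx<t\le\sigma_{j+1}x$ we use
$$I(X_t;Y_{S,t}|Y_S^{t-1},s^x)\ge I(X_t;Y_{S,t}|Y_{S_j}^{t-1},s^x)\ge g_{S_j}(t)-I(s^x;Y_{S_j,t}|Y_{S_j}^{t-1}).$$
Summed over $t>\sigma_jx$, the last terms total at most $H(s^x|Y_{S_j}^{\sigma_jx})$. This is $o(x)$, because $S_j$ contains a user of throughput at least $\tau_j$.

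Let $\phi_{S'}(u)=u^{-1}\int_0^ug_{S'}(\lceil t\rceil)\,dt$. These functions are bounded, by the power constraint in the Gaussian case. Dividing by $x$, we obtain
$$1-o(1)\le\sigma_k\phi_S(\sigma_kx)-\sum_{j<k}\Big[\sigma_{j+1}\phi_{S_j}(\sigma_{j+1}x)-\sigma_j\phi_{S_j}(\sigma_jx)\Big].$$
Now put $x=e^\xi$ and take expectations. Multiplying $x$ by a constant $\sigma$ only shifts the range of $\xi$. Hence
$$\mathbb E\phi_{S'}(\sigma e^\xi)=\mathbb E\phi_{S'}(e^\xi)+O(1/L)=I(X;Y_S|\Pi_{S'})+O(1/L),$$
and (1) follows. ∎

## III. Streaming to Two Users

In this section the channel is arbitrary. In particular, the faster user need not have the better channel.

**Theorem 1 (Region for Two Users).** Consider any two-user discrete memoryless broadcast channel without feedback. Let $\tau_1\ge\tau_2>0$ and $\theta=\tau_2/\tau_1$. Then $(\tau_1,\tau_2)\in\mathcal T$ if and only if there is a distribution $p(u,x)$ with $|\mathcal U|\le|\mathcal X|+1$ such that
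$$\tau_1\le I(X;Y_1), \tag{2}$$
$$\tau_2\le I(U;Y_2)+\theta I(X;Y_2|U), \tag{3}$$
$$\tau_1\le I(U;Y_2)+\theta I(X;Y_2|U)+(1-\theta)I(X;Y_1|U). \tag{4}$$

Exchanging the users gives the rest of the region. The proof is in the Appendix.

The code uses superposition. The cloud center carries some fresh bits, together with hash bits of old segments that user 1 already knows. The satellite carries the remaining fresh bits. User 2 stores its noisy observation of the satellite and decodes it much later, when the matching hash arrives.

**Remark 1.** Let $\tilde U$ equal $X$ with probability $\theta$ and $U$ otherwise, with the choice included in $\tilde U$. Then (3) and (4) read
$$\tau_2\le I(\tilde U;Y_2),\qquad \tau_1\le I(\tilde U;Y_2)+I(X;Y_1|\tilde U).$$
With an unrestricted $\tilde U$, these inequalities and (2) describe the single-deadline region [5]. The restriction has a simple meaning. At any time $n$, everything that user 1 had to decode during the first $\theta n$ slots has become common information.

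**Example 1.** Let $X$ be a pair of bits. User 1 sees both bits and user 2 sees the first. With one deadline, the throughputs $(2,1)$ are achievable. In streaming, the right side of (4) is at most $2-\theta$, so
$$\tau_2\le\tau_1(2-\tau_1).$$
For $1\le\tau_1<2$, equality is attained by a uniform $X$ and a $U$ that reveals the first bit with probability $2-\tau_1$. Thus the throughput of user 2 tends to zero as user 1 approaches its capacity.

## IV. Streaming over Degraded Channels

We now allow any number of users, where each $Y_{k+1}$ is a stochastically degraded version of $Y_k$. A stronger user can simulate a weaker one. Hence $\boldsymbol\tau\in\mathcal T$ if and only if $(\max_{j\ge k}\tau_j)_k\in\mathcal T$, and it suffices to consider ordered vectors.

### A. Discrete Channels

**Theorem 2 (Region for Degraded Channels).** Consider a degraded discrete memoryless broadcast channel without feedback. A vector $\tau_1\ge\dots\ge\tau_K>0$ is in $\mathcal T$ if and only if there is a Markov chain $U_K\to\dots\to U_2\to U_1=X$ such that, with $U_{K+1}$ constant,
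$$\sum_{j=1}^k\frac{I(U_j;Y_k|U_{j+1})}{\tau_j}\ \ge\ 1\qquad\text{for }k=1,\dots,K. \tag{5}$$
One may take $|\mathcal U_j|\le(|\mathcal X|+K)^{K+1-j}$.

*Achievability Proof.* Layer $j$ carries segment $i$ during the slots in $(\sigma_j(i-1)^2,\sigma_ji^2]$. Using $\omega$, draw an independent symbol from $p(u_j|u_{j+1})$ for every slot, layer $j$, segment value and symbol $u_{j+1}$. In slot $t$ the source looks up $U_{K,t},\dots,U_{1,t}$ in turn and sends $U_{1,t}$.

For large $i$, the $K$ intervals that carry segment $i$ are disjoint. While layer $j$ carries it, the layers $j'>j$ carry earlier segments. A user who is given the earlier segments therefore knows $U_{j+1,t}$ in this interval. It can compute $U_{j,t}$ for each candidate value of segment $i$. For a wrong candidate, this symbol is independent of $Y_{k,t}$ given $U_{j+1,t}$.

For each candidate, user $k$ sums the information densities
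$$\log\frac{p(y_k|u_j,u_{j+1})}{p(y_k|u_{j+1})}$$
over the intervals of layers $1,\dots,k$. These intervals end by time $\sigma_ki^2$. When (5) is strict, there is $\epsilon>0$ such that the true sum exceeds $(1+\epsilon)\ell_i$ except with exponentially small probability. Each of the fewer than $2^{\ell_i}$ wrong candidates does so with probability at most $2^{-(1+\epsilon)\ell_i}$. Lemma 1 applies.

*Converse Proof.* Only the marginal channels matter, so we may take the channel to be physically degraded. Apply Lemma 2 with $S=\{k,\dots,K\}$ and $S_j=\{j,\dots,K\}$, and put $U_{j+1}=\Pi_{\{j,\dots,K\}}$. For $j\ge2$, $U_{j+1}$ is a function of $U_j$, so the Markov condition holds. By degradedness, (1) becomes
$$\sigma_kI(X;Y_k|U_{k+1})-\sum_{j<k}(\sigma_{j+1}-\sigma_j)I(X;Y_k|U_{j+1})\ge1-o(1). \tag{6}$$
Replacing $U_{K+1}$ by a constant can only increase the left side. Since $I(U_j;Y_k|U_{j+1})=I(X;Y_k|U_{j+1})-I(X;Y_k|U_j)$, that side equals the sum in (5).

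By Carathéodory's theorem, $U_K$ can be restricted to $|\mathcal X|+K$ values without changing $p(x)$ or the $K$ sums. Repeat this for $U_{K-1}$ given each value of $U_K$, and so on. This gives the cardinality bounds, and compactness then removes the $o(1)$. ∎

**Remark 2.** For erasure channels with success probabilities $p_1\ge\dots\ge p_K$, give layer $j$ a fraction $\tau_j(1/p_j-1/p_{j-1})$ of the slots, where $1/p_0=0$ and rates are in packets. Then (5) holds whenever these fractions sum to at most one. This is the case treated in [4], and the region equals the single-deadline region of [8]. So the loss in Example 1 does not appear on erasure channels without feedback.

### B. Gaussian Channels

Let $Y_k=X+Z_k$, with Gaussian noise variances $N_1\le\dots\le N_K$. Write $C_k(v)=\frac12\log(1+v/N_k)$.

**Theorem 3 (Region for Gaussian Channels).** Given $\tau_1\ge\dots\ge\tau_K>0$, define $P_1,\dots,P_K$ recursively by
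$$C_k(P_k)=\tau_k\Big[1+\sum_{j<k}(\sigma_{j+1}-\sigma_j)\,C_k(P_j)\Big]. \tag{7}$$
Without feedback, $\boldsymbol\tau\in\mathcal T$ if and only if $P_K\le P$.

*Achievability Proof.* Take any levels $0=v_0\le v_1\le\dots\le v_K\le P$. Let $X$ be a sum of independent Gaussian layers of powers $v_j-v_{j-1}$, and let $U_j$ be the sum of layers $j,\dots,K$. The information densities have exponential tails, so the code of Theorem 2 applies. It gives $\boldsymbol\tau\in\mathcal T$ whenever
$$\sum_{j\le k}\sigma_j\big[C_k(v_j)-C_k(v_{j-1})\big]\ge1\quad\text{for all }k. \tag{8}$$

Equation (7) is (8) with equality and $v_j=P_j$, so it remains to check that the $P_j$ are ordered. Suppose that $P_1\le\dots\le P_{k-1}$. The increments of $C_k$ are at most those of $C_{k-1}$, so the first $k-1$ terms in (8) sum to at most one. The last term is therefore nonnegative, and $P_k\ge P_{k-1}$.

*Converse Proof.* In (6), define $v_j\in[0,P]$ by $I(X;Y_j|U_{j+1})=C_j(v_j)$. The conditional entropy power inequality [7] states that
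$$4^{h(Y+Z|U)}\ge4^{h(Y|U)}+2\pi e\operatorname{Var}Z$$
for Gaussian $Z$ independent of $(Y,U)$. It gives $I(X;Y_k|U_{j+1})\ge C_k(v_j)$ for $k>j$. Along a subsequence of $L$ the $v_j$ converge, and their limits satisfy (7) with "$\ge$". By induction $v_k\ge P_k$, so $P_K\le P$. ∎

### C. Cost of In-order Delivery

With one deadline and all $N_k\le P$, superposition with levels $v_j=N_{j+1}$ and $v_K=P$ brings every user within $K/2$ bits of its capacity. For fixed $K$, the relative loss vanishes at high SNR. In streaming it need not vanish.

**Theorem 4 (The $1/e$ Law).** Consider the Gaussian channel without feedback, with SNRs $\gamma_k=P/N_k$.

(a) Define $\psi(\gamma)$ by
$$\int_{\psi(\gamma)}^\infty\frac{du}{u\,(1+4^u/\gamma)}=1.$$
For every $K$ and all SNRs, $(\psi(\gamma_1),\dots,\psi(\gamma_K))\in\mathcal T$. The ratio of $\psi(\gamma)$ to the capacity $\frac12\log(1+\gamma)$ tends to $1/e$ as $\gamma\to\infty$.

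(b) Let $K\ge2$, $r=1-K^{-1/2}$ and $\gamma_k=4^{Br^k}$. If $\rho>1/e+2/\sqrt K$, then for all large $B$ no code gives every user a fraction $\rho$ of its capacity.

The proof is in the Appendix. The allocation in (a) is simple: the layers moving at speed $\tau_k$ or faster have total power $P4^{-\tau_k}$.

## V. Erasure Channels with Block-wise Feedback

We now return to the model of [1]. The stream is grouped into packets $s_x\in\mathbb F_Q$, where $Q\ge4$ is a power of two, and throughput is measured in packets per slot. User $k$ receives each packet independently with probability $p_k\in(0,1)$. For a set $S$ of users, let $p_S=1-\prod_{k\in S}(1-p_k)$.

For the converse we let every user observe all erasures. For achievability it suffices that packets carry their coding coefficients at no cost, as in [1].

### A. Throughput Region for Three Users

The users are ordered by throughput only, and the $p_k$ are arbitrary. Define
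$$\Delta=\tau_2\Big(\frac1{p_{23}}-\frac1{p_{123}}\Big)-\tau_1\Big(\frac1{p_{13}}-\frac1{p_{123}}\Big),\qquad\Delta^+=\max(\Delta,0).$$

**Theorem 5 (Region with Feedback).** In this model, for every finite feedback period $d$, a vector $\tau_1\ge\tau_2\ge\tau_3>0$ is in $\mathcal T$ if and only if
$$\tau_1\le p_1,\qquad\frac{\tau_1-\tau_2}{p_{12}}+\frac{\tau_2}{p_2}\le1, \tag{9}$$
$$\frac{\tau_1-\tau_3}{p_{13}}+\frac{\tau_3}{p_3}+\Big(1-\frac{\tau_3}{\tau_2}\Big)\Delta^+\le1. \tag{10}$$
Linear codes suffice.

The achievability proof is in the Appendix.

*Converse Proof.* Let $h_S=H(X|\Pi_S)/\log Q\in[0,1]$, and pass to a subsequence of $L$ along which these numbers converge. We have $I(X;Y_S|\Pi_{S'})=p_SH(X|\Pi_{S'})$. In packet units, Lemma 2 therefore reads
$$\sigma_kh_S\ge\frac1{p_S}+\sum_{j<k}(\sigma_{j+1}-\sigma_j)h_{S_j}.$$
For $1\in S$ this gives $h_S\ge\tau_1/p_S$. For $S=\{2\}$ and $S=\{2,3\}$, take $S_1=S\cup\{1\}$ to get
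$$h_2\ge\frac{\tau_2}{p_2}+\frac{\tau_1-\tau_2}{p_{12}},\qquad h_{23}\ge\frac{\tau_2}{p_{23}}+\frac{\tau_1-\tau_2}{p_{123}}=\frac{\tau_1}{p_{13}}+\Delta.$$
For $S=\{3\}$, take $S_1=\{1,3\}$ and let $S_2$ be $\{1,3\}$ or $\{2,3\}$. Then
$$\sigma_3h_3\ge\frac1{p_3}+(\sigma_2-\sigma_1)\frac{\tau_1}{p_{13}}+(\sigma_3-\sigma_2)\Big(\frac{\tau_1}{p_{13}}+\Delta^+\Big).$$
The bounds $h_1,h_2,h_3\le1$ now give (9) and (10). ∎

**Remark 3.** If $p_1>p_2>p_3$, the region is not convex. For ordered vectors near the diagonal, $\Delta>0$ and (10) is the binding constraint. Its left side is then the gauge function of $\mathcal T$. It equals a linear function plus a positive multiple of $\tau_1\tau_3/\tau_2$, which is not convex. The single-deadline region for this ordering is convex by time-sharing, so it is strictly larger.

### B. Smoothness

For a linear code, let $D_k(x)$ be the first slot by which user $k$ has decoded $s_1,\dots,s_x$, with $D_k(0)=0$. Define
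$$\lambda_k=\liminf_{n\to\infty}-\frac1n\log\sup_{x\ge1}\Pr\big(D_k(x)-D_k(x-1)>n\big).$$
The term $x=1$ gives the inter-delivery exponent of [1]. The supremum demands the same smoothness throughout the stream. The first $n$ slots may all be erased, so $\lambda_k\le-\log(1-p_k)$.

**Proposition 1 (Smoothness at Vanishing Cost).** Let $\boldsymbol\tau$ lie in the region of Theorem 5, let $Q>3\cdot2^d$, and let $\epsilon>0$. There is a linear code with feedback period $d$ that achieves $(1-\epsilon)\boldsymbol\tau$ and has $\lambda_k\ge-\log(1-p_k)-\epsilon$ for all three users.

The proof is in the Appendix. The code reacts to long stalls, so it is outside the time-invariant class of [1]. The proposition concerns exponents only, and the prefactor of the tail grows as $\epsilon$ decreases.

## VI. Concluding Remarks

### A. Major Implications

In-order multicast has its own capacity region, which can be strictly smaller than the region for nested messages with one deadline. On Gaussian channels at high SNR, the fraction of capacity available to all users can fall from one to $1/e$. In each of our optimal codes, a slow user stores what it overhears about later parts of the stream. The source supplies the missing information when that user arrives there.

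### B. Future Perspectives

We have not determined the region for three or more non-degraded users without feedback, or for four or more erasure users with feedback. Our codes also use buffers that grow linearly with time. The trade-off between buffer size and throughput remains open.

## Appendix

### Proof of Theorem 1

Write $Y=Y_1$ and $Z=Y_2$, and assume that $\theta<1$.

**Achievability Proof.** Put $a=I(X;Y|U)$, $b=I(X;Z|U)$ and $c=I(U;Z)$, so that $I(X;Z)=b+c$. The strict forms of (3) and (4) say that
$$\tau_2+(1-\theta)(\alpha+b)<b+c \tag{11}$$
for $\alpha=0$ and for $\alpha=\tau_1-a$. Fix $\alpha>\max(0,\tau_1-a)$ for which (11) still holds.

If $\alpha+b\ge\tau_1$, then (11) gives $\tau_1<I(X;Z)$. In that case one random code per segment serves both users at throughput $\tau_1$. Otherwise, (11) allows us to fix $\beta$ with
$$0<\theta(\tau_1-\alpha-b)<\beta<c-\alpha.$$

Block $i$ consists of the slots in $(\sigma_1(i-1)^2,\sigma_1i^2]$. It has length $n_i=\sigma_1\ell_i$, up to rounding. Split segment $i$ into a *head* of $\alpha n_i$ bits and a *tail* of $(\tau_1-\alpha)n_i$ bits. Apply an independent uniformly random hash function to the tail, with $\beta n_i/\theta$ output bits. Concatenate these outputs into a hash stream.

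Block $i$ uses a fresh random superposition codebook drawn from $p(u,x)$. The cloud center is indexed by head $i$ and the next $\beta n_i$ bits of the hash stream. The satellite is indexed by tail $i$. Since $\theta<1$, for large $i$ these hash bits depend only on segments before $i$.

We use joint typicality decoding. The standard random coding bounds [17, Chs. 3 and 5] make each of the following steps fail with probability exponentially small in $i$.

- User 1, given the earlier segments, knows the hash bits in block $i$. It decodes head and tail jointly, because $\tau_1<I(X;Y)$ and $\tau_1-\alpha<a$.
- User 2 decodes the cloud center of block $i$, because $\alpha+\beta<c$.
- User 2, given that cloud center and the hash of tail $i$, decodes the tail. A wrong tail passes the typicality test with probability at most $2^{-n_i(b-\epsilon)}$. Independently, it has the right hash with probability $2^{-n_i\beta/\theta}$. The union bound suffices because $\tau_1-\alpha<b+\beta/\theta$.

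The hashes of the first $i$ tails have total length $\beta\sigma_2i^2+O(i)$ and are sent at rate $\beta$. So the hash of tail $i$ is carried by blocks after block $i$ that end by time $\sigma_2i^2+O(i)$. Lemma 1 completes the proof.

**Converse Proof.** We condition on $\omega$ until the last step. Choose integers $0=n_0<n_1<\cdots$ with $n_{i-1}/n_i\to\theta$. *Epoch* $i$ consists of the slots $m<t\le n$, where $m=n_{i-1}$ and $n=n_i$. Define
$$A_i=I(X_{m+1}^n;Y_{m+1}^n|Y^m),\qquad B_i=I(X_{m+1}^n;Z_{m+1}^n|Y^m).$$

*Step 1: the two deadlines.* Memorylessness and Fano's inequality for user 1 give
$$A_1+\dots+A_i=I(X^n;Y^n)\ge\tau_1n-o(n),\qquad A_i\le\sum_{t=m+1}^nI(X_t;Y_t). \tag{12}$$
Let $M$ be the first $\min(\tau_1m,\tau_2n)=\tau_2n-o(n)$ bits. It can be decoded from $Y^m$ and also from $Z^n$. We have
$$\sum_{t\le n}I(X_t;Z_t)\ge I(X^n;Z^n)\ge I(M;Z^n)+I(X^n;Z_{m+1}^n|M).$$
Since $H(Z_{m+1}^n|M)\ge H(Z_{m+1}^n|Y^m)-H(M|Y^m)$, the last term is at least $B_i-o(n)$. Hence
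$$\sum_{t\le n}I(X_t;Z_t)\ge\tau_2n+B_i-o(n). \tag{13}$$

*Step 2: one epoch.* For $t$ in epoch $i$, let $U_t=(Y^{t-1},Z_{t+1}^n)$. There is no feedback, so $U_t\to X_t\to(Y_t,Z_t)$ is a Markov chain. Expanding $B_i$ backwards in time gives
$$B_i=\sum_{t=m+1}^n\big[H(Z_t|Y^m,Z_{t+1}^n)-H(Z_t|X_t)\big]\ge\sum_{t=m+1}^nI(X_t;Z_t|U_t). \tag{14}$$
Next, $H(Y_t|U_t)-H(Z_t|U_t)=H(Y^t,Z_{t+1}^n)-H(Y^{t-1},Z_t^n)$. Over the epoch these differences telescope to $H(Y^n)-H(Y^m,Z_{m+1}^n)$. Therefore
$$A_i-B_i=\sum_{t=m+1}^n\big[I(X_t;Y_t|U_t)-I(X_t;Z_t|U_t)\big]. \tag{15}$$

*Step 3: averaging the epochs.* The bounds (12) and (13) involve the whole past, while (14) and (15) involve one epoch. Averaging over epochs removes this mismatch.

Let $G_i=O(n_i-n_{i-1})$ be any sequence, and put
$$\bar G=\frac1L\sum_{i\le L}\frac{G_i}{n_i-n_{i-1}},\qquad\Gamma_i=\frac{G_1+\dots+G_i}{n_i}.$$
The $\Gamma_i$ are bounded, and
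$$\frac{G_i}{n_i-n_{i-1}}=\frac{\Gamma_i-\theta\Gamma_{i-1}}{1-\theta}+o(1).$$
It follows that
$$\frac1L\sum_{i\le L}\Gamma_i=\bar G+o(1)\quad\text{as }L\to\infty. \tag{16}$$

Choose one of the first $L$ epochs uniformly, and then a slot $T$ uniformly within it. Let $(X,Y,Z)=(X_T,Y_T,Z_T)$ and $U=(T,\omega,U_T)$. Removing the conditioning on $(T,\omega)$ can only increase $I(X;Y)$ and $I(X;Z)$. Averaging (12)–(15) with the help of (16), we obtain
$$\tau_1-o(1)\le\bar A\le I(X;Y),\qquad\tau_2+(1-\theta)\bar B\le I(X;Z)+o(1),$$
$$\bar B\ge I(X;Z|U),\qquad\bar B=\bar A-I(X;Y|U)+I(X;Z|U).$$

The first relation gives (2). Substituting the third into the second gives (3). Substituting the fourth into the second, and using $\bar A\ge\tau_1-o(1)$ and $\tau_2+(1-\theta)\tau_1=\tau_1$, gives (4). All three hold up to $o(1)$.

By the support lemma [17, App. C], $|\mathcal X|+1$ values of $U$ suffice to preserve $p(x)$, $I(X;Y|U)$ and $I(X;Z|U)$. Compactness removes the $o(1)$. ∎

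### Proof of Theorem 4

(a) The function $\psi$ is increasing, so the throughputs $\tau_k=\psi(\gamma_k)$ are ordered. Take $v_j=P4^{-\tau_j}$ in (8), with $\tau_0=\infty$. Since $-\frac{d}{du}C_k(P4^{-u})=(1+4^u/\gamma_k)^{-1}$, the left side of (8) is
$$\sum_{j\le k}\frac1{\tau_j}\int_{\tau_j}^{\tau_{j-1}}\frac{du}{1+4^u/\gamma_k}\ \ge\ \int_{\tau_k}^\infty\frac{du}{u(1+4^u/\gamma_k)}=1.$$
For the limit, put $\gamma=4^c$ and fix $\rho\in(0,1)$. By dominated convergence, as $c\to\infty$,
$$\int_{\rho c}^\infty\frac{du}{u(1+4^{u-c})}=\int_\rho^\infty\frac{dy}{y(1+4^{c(y-1)})}\to\ln\frac1\rho.$$
Hence $\psi(4^c)/c\to1/e$.

(b) Normalize $P=1$. Suppose that the fraction $\rho$ is attained for arbitrarily large $B$. User $k$ has capacity at least $Br^k$, so the vector $\tau_k=\rho Br^k$ is in $\mathcal T$. By Theorem 3, the powers in (7) satisfy $P_k\le P_K\le1$.

Define $b_k$ by $N_k+P_k=4^{-Br^kb_k}$. Then
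$$C_k(P_k)=Br^k(1-b_k),\qquad C_k(P_j)\ge B(r^k-r^jb_j)^+\quad(j<k),$$
where the inequality uses $N_k\ge N_j$. Substituting in (7) and dropping a factor $1/r\ge1$ gives
$$1-\rho\ge b_k+(1-r)\sum_{j<k}(r^{k-j}-b_j)^+.$$
We have $-1/(2Br^k)\le b_k\le1$. Passing to a limit in $B$, we may assume that all $b_k\in[0,1]$.

Average over $k$ and group the terms by $b_j$. Extending each group to an infinite sum adds at most $1/(1-r)$ in total. Thus
$$1-\rho\ge\min_{0\le b\le1}\Big[b+(1-r)\sum_{i\ge1}(r^i-b)^+\Big]-\frac1{K(1-r)}.$$
Now $(1-r)(r^i-b)^+\ge\int_{r^{i+1}}^{r^i}(1-b/y)^+dy$, and $\int_0^1(1-b/y)^+dy=1-b+b\ln b$. The bracket is therefore at least $r+b\ln b\ge r-1/e$. We conclude that
$$\rho\le\frac1e+(1-r)+\frac1{K(1-r)}=\frac1e+\frac2{\sqrt K}.\qquad\blacksquare$$

### Proof of Achievability in Theorem 5

It suffices to treat $d=1$. For general $d$, split the stream into $d$ interleaved substreams and run one copy of the code on each. Copy $j$ uses slot $j$ of every feedback block, so it has immediate feedback.

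We identify a coded packet with its coefficient vector. Its *leading index* is the largest index with a nonzero coefficient. Let $V_k$ be the span of the packets received by user $k$. All the bookkeeping below is done at the source.

**Frames and tokens.** In frame $i$, user $k\in\{1,2\}$ decodes its $i$th *batch*, the packets with indices in $(\tau_k(i-1)^2,\tau_ki^2]$. The frame ends when both have done so and at least $\ell_i$ slots have passed. We deliver a fixed initial part of the stream to everyone by repetition. We can then start at a frame so late that each batch of user 2 lies within finished batches of user 1.

For $k=1,2$, let $W_k$ be the span of $V_k$ and the current batch. Let $W_3$ be the span of $V_3$ and the packets submitted so far for user 3 under rule 3 below. These spaces only grow.

Each user $k\le2$ has *tokens*, which are vectors that together with $V_k$ span $W_k$. When no tokens remain, its batch is decoded. Each token has a *label*, a set of slower users $l$ for which the token is guaranteed to lie in $W_l$.

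User 1 starts a frame with the token $s_x$, labeled $\emptyset$, for each $x$ in its batch. A slower user *overhears* $x$ if it receives a slot in which user 1's token for $x$ is submitted. We will ensure that the first such packet has leading index $x$.

User 2 starts with a token for each $x$ in its batch that it did not overhear. If user 3 overheard $x$, the token is the packet through which it first did so, labeled $\{3\}$. Otherwise it is $s_x$, labeled $\emptyset$. The spanning property holds because every index in the batch is the leading index of a token or of a vector in $V_2$.

**One slot.** Vectors are submitted as follows.

1. User 1 submits a token if it has any. Labels are taken in the order $\emptyset,\{3\},\{2\},\{2,3\}$, and within a label the smallest $x$ is taken first.
2. If user 1 submits nothing, or its label contains 2, then user 2 submits a token if it has any. Tokens labeled $\emptyset$ are taken first.
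3. The slot is *open* if all submitted labels contain 3. In an open slot, user 3 submits its earliest undecoded packet, provided that it lies in a batch of user 2 from an earlier frame.

All submitted vectors lie in $W_k$ for every submitting user $k$. The source sends a combination $X$ of them with two properties.

- **(a)** For each submitting user $k\le2$, replacing its token by $X$ would preserve the spanning property. If user 3 submits, then $X\notin V_3$.
- **(b)** If user 1 submits the token for $x$ with a label other than $\{2,3\}$, then $X$ has leading index $x$. Otherwise, the token of user 2, if submitted, has a nonzero coefficient.

Each of these at most four requirements excludes at most a proper subspace of coefficient vectors. For (a), the reason is that $V_k$ and the user's other tokens span a subspace of codimension at most one in $W_k$. For (b), note that user 2 first submits once the labels $\emptyset$ and $\{3\}$ are exhausted, and that the tokens labeled $\{2\}$ are taken in increasing order. So the other submitted vectors have leading index at most $x$. A vector space over $\mathbb F_Q$ is not a union of $Q$ proper subspaces, so $X$ exists.

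After the slot, a submitted token is deleted if its owner received $X$. Otherwise it is kept unchanged, with two exceptions.

- A token of user 1 with a label other than $\{2,3\}$ is replaced by $X$, and the users who received $X$ are added to its label.
- A token of user 2 labeled $\emptyset$ is replaced by $X$, labeled $\{3\}$, if user 3 received $X$.

These updates preserve the spanning property and the meaning of the labels. When user 3 submits a packet, $W_3$ is spanned by $V_3$ and that packet. So by (a), user 3 decodes it on receiving $X$.

**Counting slots.** Submissions are decided before the erasures of the slot are drawn. A packet is overheard by nobody in $S\subseteq\{2,3\}$ with probability $1-p_S/p_{S\cup\{1\}}$, independently across packets. Chernoff bounds and the Borel–Cantelli lemma give the following counts in frame $i$. They hold almost surely, in units of $\ell_i$ and up to $o(1)$.

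- User 1 submits in the first $\tau_1/p_1$ slots. The label is $\emptyset$ in the first $\tau_1/p_{123}$ of them, and omits 2 in the first $\tau_1/p_{12}$. It is $\{2\}$ in the next $\nu=\tau_1(1/p_{13}-1/p_{123})$ slots.
- User 2 submits in $\tau_2(1/p_2-1/p_{12})$ consecutive slots, starting at time $\tau_1/p_{12}$. Its label is $\emptyset$ in the first $\tau_2(1/p_{23}-1/p_{123})=\nu+\Delta$ of them.

By (9), the frame lasts $(1+o(1))\ell_i$ slots. So users 1 and 2 advance at rates $\tau_1$ and $\tau_2$.

The slots that are not open number $\tau_1/p_{123}+\max(\nu,\nu+\Delta)=\tau_1/p_{13}+\Delta^+$. Hence user 3 receives open slots at rate
$$\mu=p_3\big(1-\tau_1/p_{13}-\Delta^+\big).$$

In $(\Delta^++o(1))\ell_i$ slots, user 2 submits a plain packet $s_x$ labeled $\emptyset$ while the token of user 1 is absent or labeled $\{2,3\}$. If user 3 receives such a slot, then (b) puts $s_x$ in $W_3$. This happens at most once for each $x$, and only for packets that user 3 did not overhear.

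Call $x$ a *gap* if user 3 neither overhears it nor receives it in this way. A packet in a finished batch of user 2 that is not a gap is decoded by user 3 as soon as all earlier packets are. The gaps have asymptotic density
$$\eta=1-p_3/p_{13}-p_3\Delta^+/\tau_2.$$
This is positive, since a packet whose first transmission reaches exactly users 1 and 2 is a gap. Condition (10) is precisely $\eta\tau_3\le\mu$.

Let $I(t)$ be the length of the prefix decoded by user 3 at time $t$. Let $u\le t$ be the last time at which this prefix covered all of user 2's batches from finished frames. Then $I(u)\ge\tau_2u-o(t)$. After $u$, each open slot that user 3 receives fills a new gap, so
$$\eta\,(I(t)-I(u))\ge\mu(t-u)-o(t).$$
Therefore $I(t)\ge\tau_2u+\tau_3(t-u)-o(t)\ge\tau_3t-o(t)$. ∎

### Proof of Proposition 1

Take a code from Theorem 5 that achieves $(1-\epsilon/2)\boldsymbol\tau$, and fix a large integer $J\ge d$. At the start of a feedback block, call a user *late* if its decoded prefix has not grown in the last $J$ slots. If nobody is late, the block is used by the original code.

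Otherwise the original code is paused. Let $A$ be the span of the earliest undecoded packets of the late users. The source sends $d$ vectors from $A$, chosen so that every reception by a late user is innovative until that user knows all of $A$. Each vector must avoid at most $3\cdot2^{d-1}$ proper subspaces, one for each late user and each subset of the earlier vectors in the block. So such vectors exist.

The late periods of one user start at least $J$ slots apart. Hence the packets sent during the first $m$ slots of a late period span at most $3(m/J+2)$ dimensions. If user $k$ is still waiting after these slots, it has received at most that many packets. Given the past, this has probability at most
$$\Pr\big(\mathrm{Bin}(m,p_k)\le3(m/J+2)\big). \tag{17}$$
A waiting user becomes late within $J+d$ slots. For $3/J<p_k$, it follows that $\lambda_k\ge D(3/J\,\|\,p_k)$, where $D(\cdot\|\cdot)$ is the binary divergence. This tends to $-\log(1-p_k)$ as $J\to\infty$.

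For $J\ge6/\min_kp_k$, (17) shows that the length of each late period is conditionally dominated by a random variable with finite mean that does not depend on $J$. Each user starts at most $n/J+1$ late periods in the first $n$ slots. By the law of large numbers, the original code is paused for a fraction $O(1/J)$ of the time. Taking $J$ large proves the proposition. ∎
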